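# A Short Proof of the Exact Variance Formula for the Back-door Estimator of the Causal Effect on the Variance in Gaussian Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Gaussian linear structural equation model in which $q$ covariates satisfy the back-door criterion, and a random sample of size $n$. Tezuka and Kuroki (2023) gave an unbiased least squares estimator of the variance of the outcome after the treatment is fixed by intervention, together with its exact variance. This paper gives a short proof of their theorem. We write the estimator as an ordinary sample variance plus two corrections. By symmetry, the corrections have mean zero for $q<n-3$, and the three terms are uncorrelated for $q<n-5$. Only scalar normal and chi-squared moments remain to be computed. The proof also corrects one term of the original variance formula.

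*Keywords:* Back-door criterion, Interventional variance, Least squares, Orthogonal decomposition.

*2020 MSC:* Primary 62D20, Secondary 62H22

## 1. Introduction

### 1.1. Background

Fixing a treatment $X$ by external intervention can change the spread of an outcome $Y$ as well as its mean. For Gaussian linear structural equation models (linear SEMs), Kuroki and Miyakawa (2003) studied the asymptotic accuracy of a consistent estimator of the resulting variance under back-door adjustment. Kuroki and Nanmo (2020) obtained the exact variance of the estimated mean. Tezuka and Kuroki (2023, Theorem 1) then removed the bias of the variance estimator and calculated its exact variance.

Their proof is the only earlier one known to us. It applies the law of total variance given the regressors. The resulting terms are evaluated with the mean and variance formulas for normal quadratic forms, the Sherman–Morrison formula, several trace calculations, and a second-moment formula for Wishart matrices.

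The proof in this paper needs none of these matrix calculations. Let $\tau$ be the total effect of $X$ on $Y$. It is known that the variance to be estimated is that of $U=Y-\tau X$; see Cai and Kuroki (2005, equation (9)), who build on Balke and Pearl (1995). We compare the estimator directly with the sample variance of $U$. The difference consists of two terms. One is odd in a normal coordinate, and the other is a contrast between exchangeable squares. These two symmetries give unbiasedness and remove every covariance from the variance calculation.

The tools are classical. We use Helmert's transformation and the canonical coordinates of the normal linear model (Scheffé, 1959; Anderson, 2003), and the projection argument of Frisch and Waugh (1933). The inverse chi-squared calculation of the variance of the estimated total effect is also standard (e.g., Rutsch et al., 2025). Our contribution is the three-term decomposition and the proof based on it.

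### 1.2. Motivating Example

Suppose that no adjustment is needed. The target is then the error variance $\sigma^2$ in the regression of $Y$ on $X$, and the estimator is the residual mean square $\hat\sigma^2$. The centered sum of squares $s_{uu}$ of $U$ is a sum of $n-1$ squared independent $N(0,\sigma^2)$ coordinates. One coordinate, $w_0$, is spent on estimating $\tau$, and $\hat\sigma^2$ is the average of the other $n-2$ squares. Hence

$$(n-1)\hat\sigma^2=s_{uu}-(w_0^2-\hat\sigma^2). \tag{1}$$

Given $s_{uu}$, the coordinates are exchangeable. The correction $w_0^2-\hat\sigma^2$ therefore has mean zero and is uncorrelated with $s_{uu}$. We shall see that covariates only change the coefficient of this correction and add a term that is linear in $w_0$.

## 2. Preliminaries

### 2.1. Linear Structural Equation Model

Let $G$ be a directed acyclic graph on $V_1,\dots,V_p$, and write $\mathrm{pa}(V_i)$ for the parents of $V_i$. Graph terminology, including d-separation, follows Pearl (2009).

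**Definition 1** (Gaussian linear SEM). A Gaussian linear SEM with causal path diagram $G$ is a system

$$V_i=\alpha_i+\sum_{V_j\in\mathrm{pa}(V_i)}\alpha_{ij}V_j+\epsilon_i,\qquad i=1,\dots,p, \tag{2}$$

whose errors are independent, centered and normal, with positive variances. The intervention $\mathrm{do}(X=x)$ substitutes the constant $x$ for the equation of $X$. □

In particular, the variables in (2) have a nonsingular joint normal distribution.

### 2.2. Back-door Criterion

**Definition 2** (back-door criterion). A set $\boldsymbol Z$ of vertices other than $X$ and $Y$ satisfies the back-door criterion relative to $(X,Y)$ if it contains no descendant of $X$ and d-separates $X$ from $Y$ once the edges leaving $X$ are removed. □

For such a set, the adjustment formula (Pearl, 2009, Theorem 3.3.2) states that

$$f(y\mid\mathrm{do}(X=x))=\int f(y\mid x,\boldsymbol z)f(\boldsymbol z)\,d\boldsymbol z. \tag{3}$$

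Regard $\boldsymbol Z$ as a column vector of length $q$. Means and covariances are written $\mu_x,\sigma_{xx},\Sigma_{zx},\Sigma_{zz}$ and so on, and a prime denotes transposition. Joint normality gives the regressions

$$X=\beta_x+C\boldsymbol Z+\epsilon_{x.z},\qquad Y=\beta_y+\tau X+B\boldsymbol Z+\epsilon_{y.xz}, \tag{4}$$

where $\boldsymbol Z$, $\epsilon_{x.z}\sim N(0,v)$ and $\epsilon_{y.xz}\sim N(0,\sigma^2)$ are independent. In the notation of Tezuka and Kuroki (2023),

$$\tau=\beta_{yx.xz},\quad B=B_{yz.xz},\quad C=B_{xz.z},\quad v=\sigma_{xx.z},\quad\sigma^2=\sigma_{yy.xz}.$$

We also put

$$\gamma=B\Sigma_{zz}B',\qquad c=B\Sigma_{zz}C'=B\Sigma_{zx},\qquad h=C\Sigma_{zz}C'=\sigma_{xx}-v. \tag{5}$$

Let $U=Y-\tau X=\beta_y+B\boldsymbol Z+\epsilon_{y.xz}$. The right side of (3) is the density of $U+\tau x$. Thus the mean and variance of $Y$ under $\mathrm{do}(X=x)$, called the causal effects on the mean and on the variance, are

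$$\mu_{y|x}=E(U)+\tau x=\mu_y+\tau(x-\mu_x),\qquad \sigma_{yy|x}=\mathrm{var}(U)=\sigma^2+\gamma. \tag{6}$$

## 3. Results

Take $n$ independent observations of $(X,Y,\boldsymbol Z)$, where $q<n-2$, and put

$$m=n-1,\qquad \nu=n-q-2.$$

Sample means are written $\hat\mu_x,\hat\mu_y,\hat\mu_u$, and centered sums of squares and products are written $s_{xx},S_{zx},S_{zz}$ and so on. Let $\hat\tau,\hat B,\hat C$ be the ordinary least squares coefficients in (4). Let $s_{xx.z}$ and $s_{yy.xz}$ be the two residual sums of squares, and let $\hat\sigma^2=s_{yy.xz}/\nu$. Finally, put

$$R=\frac{\hat CS_{zz}\hat C'}{s_{xx.z}},\qquad L=\frac{BS_{zz}\hat C'}{\sqrt{s_{xx.z}}}. \tag{7}$$

When $q=0$, matrix products involving $\boldsymbol Z$ are read as zero.

**Theorem 1.** *In the Gaussian linear SEM (2), let $\boldsymbol Z$ satisfy the back-door criterion relative to $(X,Y)$, and let $q<n-2$. Define*

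$$\hat\mu_{y|x}=\hat\mu_y+\hat\tau(x-\hat\mu_x), \tag{8}$$

$$\hat\sigma_{yy|x}=\hat\sigma^2\left(1-\frac{q+R}{m}\right)+\frac{\hat BS_{zz}\hat B'}{m}. \tag{9}$$

*(i) The estimator $\hat\mu_{y|x}$ is unbiased for $\mu_{y|x}$. If $q<n-3$, then*

$$\mathrm{var}(\hat\mu_{y|x})=\frac{\sigma^2+\gamma}{n}+\frac{\sigma^2}{(n-q-3)v}\left((x-\mu_x)^2+\frac{\sigma_{xx}}n\right). \tag{10}$$

*(ii) If $q<n-3$ or $q=0$, then $\hat\sigma_{yy|x}$ is unbiased for $\sigma_{yy|x}$.*

*(iii) If $q<n-5$, then*

$$\mathrm{var}(\hat\sigma_{yy|x})=\frac{2\sigma_{yy|x}^2}{m}+\frac{4\sigma^2}{m^2}E(L^2+\sigma^2R)+\frac{2\sigma^4}{m^2}\left(1+\frac1\nu\right)E\big((R-1)^2\big). \tag{11}$$

*Equivalently,*

$$\begin{aligned}\mathrm{var}(\hat\sigma_{yy|x})={}&\frac{2\gamma^2}{m}+\frac{2\sigma^4}{\nu}E\left(\Big(1-\frac{q+R}{m}\Big)^2\right)\\&+\frac{2\sigma^4}{m^2}E(q+2R+R^2)+\frac{4\sigma^2}{m^2}\big(m\gamma+E(L^2)\big).\end{aligned} \tag{12}$$

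*The moments in these formulas are*

$$E(R)=\frac{qv+mh}{(n-q-3)v}, \tag{13}$$

$$E(R^2)=\frac{2qv^2+4mvh+2mh^2+(qv+mh)^2}{(n-q-3)(n-q-5)v^2}, \tag{14}$$

$$E(L^2)=\frac{m\,(nc^2+h\gamma+v\gamma)}{(n-q-3)v}. \tag{15}$$

□

The proof is given in the Appendix. It rests on the following extension of (1):

$$m\hat\sigma_{yy|x}=\underbrace{s_{uu}}_{T_0}\ \underbrace{-\,2(\hat\tau-\tau)\hat CS_{zu}}_{T_1}+\underbrace{(R-1)\big((\hat\tau-\tau)^2s_{xx.z}-\hat\sigma^2\big)}_{T_2}. \tag{16}$$

The three summands of (11) are the variances of $T_0/m$, $T_1/m$ and $T_2/m$. The first is the variance of the sample variance of $U$, which could be used if $\tau$ were known. The other two are the price of estimating $\tau$.

Equations (8), (9), (10), (12), (14) and (15) correspond, in this order, to equations (16)–(21) of Tezuka and Kuroki (2023). Part (i) is due to Kuroki and Nanmo (2020). Our statement differs from the original in two places, and both changes are necessary.

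First, in the manuscript version of Tezuka and Kuroki (2023) used here, equation (21) has $h(BC')^2$ where (15) has $h\gamma$. That term comes from their equation (58) and cannot be correct in general. Replacing $\boldsymbol Z$ by $\lambda\boldsymbol Z$ leaves $L,c,h,v,\gamma$ unchanged, but multiplies $h(BC')^2$ by $\lambda^{-4}$.

Second, the original statement gives no separate sample-size condition for unbiasedness. The only case with $q<n-2$ omitted from part (ii) is $q=n-3\ge1$. In that case $\hat\sigma_{yy|x}$ is not integrable, as the remark after the proof shows.

## 4. Numerical Illustration

Consider Cases 3 and 4 of Tezuka and Kuroki (2023), with $n=10$ and their covariate $Z_1$. Here $q=1$, $\sigma_{xx}=\Sigma_{zz}=1$, $B=0.7$ and $C=0.49$. Equations (13)–(15) give $E(R)\approx0.6406$, $E(R^2)\approx1.2477$ and $E(L^2)\approx3.2896$. Table 1 is obtained by substitution, without simulation.

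**Table 1.** Components of the exact variance.

| Case | $\sigma^2$ | $\mathrm{var}(T_0/m)$ | $\mathrm{var}(T_1/m)$ | $\mathrm{var}(T_2/m)$ | Equation (11) | With $h(BC')^2$ for $h\gamma$ |
|---|---|---|---|---|---|---|
| 3 | 0.6276 | 0.2776 | 0.1144 | 0.0107 | 0.403 | 0.397 |
| 4 | 0.5100 | 0.2222 | 0.0911 | 0.0071 | 0.320 | 0.316 |

The last column reproduces the formula values in their Table 4. In these two cases the correction is small, and most of the price of estimating $\tau$ comes from $T_1$.

## 5. Conclusion

Under back-door adjustment in a Gaussian linear SEM, the estimator of Tezuka and Kuroki (2023) is the sample variance of $Y-\tau X$ plus two corrections. A sign change and a permutation of normal coordinates give its unbiasedness for $q<n-3$, and they split its variance into three nonnegative terms for $q<n-5$. The identity (16) is purely algebraic, whereas the symmetry argument and the moments use normality. Evaluating (16) under other error distributions is left for future work.

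## Appendix: Proof of Theorem 1

Besides the rotation invariance of a spherical normal vector, we use two elementary facts.

- If $W\sim\chi^2_k$, then $E(W)=k$ and $\mathrm{var}(W)=2k$. Also, $E(W^{-1})=1/(k-2)$ for $k>2$, and $E(W^{-2})=1/((k-2)(k-4))$ for $k>4$. For $r>0$, $E(W^{-r})$ is finite exactly when $k>2r$.
- If $\xi$ and $\eta$ are centered and jointly normal, then $\mathrm{var}(\xi\eta)=\mathrm{var}(\xi)\mathrm{var}(\eta)+\mathrm{cov}(\xi,\eta)^2$.

Throughout, $s=s_{xx.z}$.

### Step 1: Choice of coordinates

Take an $m\times n$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. Apply it to the data columns of $X$, $U$ and $\boldsymbol Z$ to obtain $\boldsymbol x,\boldsymbol u\in\mathbb R^m$ and an $m\times q$ matrix $D$. Centered sums of products become inner products. By rotation invariance, the rows of $(\boldsymbol x,\boldsymbol u,D)$ are independent centered copies of $(X,U,\boldsymbol Z')$, and they are independent of the sample means. By (4),

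$$\boldsymbol x=DC'+\boldsymbol d,\qquad \boldsymbol u=DB'+\boldsymbol e,$$

where $D$, $\boldsymbol d\sim N(\boldsymbol 0,vI)$ and $\boldsymbol e\sim N(\boldsymbol 0,\sigma^2I)$ are independent. The matrix $(\boldsymbol x,D)$ has full column rank almost surely.

Let $P$ be the orthogonal projection onto the column space of $D$, so that $s=\|(I-P)\boldsymbol x\|^2$. By the Gram–Schmidt process, extend $\boldsymbol b_0=(I-P)\boldsymbol x/\sqrt s$ to an orthonormal basis $\boldsymbol b_0,\dots,\boldsymbol b_\nu$ of the range of $I-P$ that depends only on $(\boldsymbol x,D)$. Put $w_j=\boldsymbol b_j'\boldsymbol u=\boldsymbol b_j'\boldsymbol e$ and $\boldsymbol w=(w_0,\dots,w_\nu)'$.

Orthogonal components of a spherical normal vector are independent. Applying this to $\boldsymbol d$ given $D$, and to $\boldsymbol e$ given $(\boldsymbol x,D)$, we obtain

$$s\sim v\chi^2_{\nu+1},\quad\text{independently of }(D,P\boldsymbol x), \tag{17}$$

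$$\boldsymbol w\sim N(\boldsymbol 0,\sigma^2I),\quad\text{independently of }(\boldsymbol x,D,P\boldsymbol u). \tag{18}$$

With $\boldsymbol a=P\boldsymbol x/\sqrt s$, the definitions (7) read $R=\|\boldsymbol a\|^2$ and $L=\boldsymbol a'DB'$.

### Step 2: Derivation of the decomposition (16)

The regression of $U$ on $(X,\boldsymbol Z)$ has fitted coefficients $\hat\tau-\tau$ and $\hat B$, and the same residuals as the regression of $Y$. Its fitted vector is

$$(\hat\tau-\tau)\boldsymbol x+D\hat B'=P\boldsymbol u+w_0\boldsymbol b_0,$$

and its residual vector is $\sum_{j\ge1}w_j\boldsymbol b_j$. Applying $I-P$ and $P$ to the fitted vector, and taking the squared length of the residual vector, gives

$$\hat\tau-\tau=\frac{w_0}{\sqrt s},\qquad D\hat B'=P\boldsymbol u-w_0\boldsymbol a,\qquad \hat\sigma^2=\frac1\nu\sum_{j=1}^\nu w_j^2. \tag{19}$$

Since $m-q=\nu+1$ and $\|\boldsymbol u\|^2=\|P\boldsymbol u\|^2+w_0^2+\nu\hat\sigma^2$, equation (9) becomes

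$$\begin{aligned}m\hat\sigma_{yy|x}&=(\nu+1-R)\hat\sigma^2+\|P\boldsymbol u-w_0\boldsymbol a\|^2\\&=\|\boldsymbol u\|^2-2w_0\,\boldsymbol a'\boldsymbol u+(R-1)(w_0^2-\hat\sigma^2).\end{aligned} \tag{20}$$

The three terms on the last line are $T_0$, $T_1$ and $T_2$ of (16).

### Step 3: Derivation of $E(R)$, $E(R^2)$ and $E(L^2)$

We have $R=\|P\boldsymbol x\|^2/s$ and $L^2=((P\boldsymbol x)'DB')^2/s$. By (17), both numerators are independent of $s$, and

$$E(s^{-1})=\frac1{(n-q-3)v},\qquad E(s^{-2})=\frac1{(n-q-3)(n-q-5)v^2}$$

for $q<n-3$ and $q<n-5$, respectively.

The independent variables $\|P\boldsymbol x\|^2$ and $s\sim v\chi^2_{m-q}$ add up to $\|\boldsymbol x\|^2\sim(v+h)\chi^2_m$. Subtracting means and variances gives

$$E(\|P\boldsymbol x\|^2)=qv+mh,\qquad \mathrm{var}(\|P\boldsymbol x\|^2)=2qv^2+4mvh+2mh^2.$$

Next, $(P\boldsymbol x)'DB'=\boldsymbol x'DB'$ is a sum of $m$ independent products of two centered normal variables. Each product has mean $c$ and variance $(v+h)\gamma+c^2$. The second moment of the sum is therefore

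$$m^2c^2+m\big((v+h)\gamma+c^2\big)=m(nc^2+h\gamma+v\gamma).$$

This proves (13) and (15) for $q<n-3$, and (14) for $q<n-5$.

### Step 4: Derivation of the mean and variance of $\hat\sigma_{yy|x}$

By (6), $T_0\sim\sigma_{yy|x}\chi^2_m$. Since $\boldsymbol a'\boldsymbol u=L+\boldsymbol a'\boldsymbol e$, its second moment given $(\boldsymbol x,D)$ is $L^2+\sigma^2R$. By (18), $\boldsymbol w$ is independent of $R$ and of $\boldsymbol a'\boldsymbol u=\boldsymbol a'P\boldsymbol u$. Hence

$$\begin{gathered}\mathrm{var}(T_0)=2m\sigma_{yy|x}^2,\qquad E(T_1^2)=4\sigma^2E(L^2+\sigma^2R),\\ E(T_2^2)=2\sigma^4\left(1+\frac1\nu\right)E\big((R-1)^2\big).\end{gathered} \tag{21}$$

By Step 3 and the same independence, all three terms are integrable for $q<n-3$ and square integrable for $q<n-5$. They are also integrable for $q=0$, since then $\boldsymbol a=\boldsymbol 0$.

Now condition on $\mathcal F=(\boldsymbol x,D,P\boldsymbol u,\|\boldsymbol w\|)$. This fixes $R$, $\boldsymbol a'\boldsymbol u$ and $T_0=\|P\boldsymbol u\|^2+\|\boldsymbol w\|^2$. By (18), it leaves $\boldsymbol w$ uniform on a sphere.

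- Changing the sign of $w_0$ reverses $T_1$ and preserves $T_2$. Thus $E(T_1\mid\mathcal F)=E(T_1T_2\mid\mathcal F)=0$.
- Permuting coordinates shows that all the $w_j^2$ have the same conditional mean. Thus $E(T_2\mid\mathcal F)=0$.

It follows that $E(\hat\sigma_{yy|x})=E(T_0)/m=\sigma_{yy|x}$, which is part (ii). For $q<n-5$, it also follows that $T_0,T_1,T_2$ are uncorrelated. Adding the three quantities in (21) and dividing by $m^2$ gives (11).

Formula (12) is a rearrangement of (11), using $\sigma_{yy|x}=\sigma^2+\gamma$ and the identity

$$m+2R+\left(1+\frac1\nu\right)(R-1)^2=\frac{(m-q-R)^2}{\nu}+q+2R+R^2,$$

which holds because $m-q-R=\nu-(R-1)$. This proves part (iii).

### Step 5: Derivation of the mean and variance of $\hat\mu_{y|x}$

By (6), (8) and (19),

$$\hat\mu_{y|x}-\mu_{y|x}=\big(\hat\mu_u-E(U)\big)+\frac{w_0}{\sqrt s}\,(x-\hat\mu_x).$$

Here $w_0$, $s$ and the pair $(\hat\mu_u,\hat\mu_x)$ are independent. Moreover, $E(s^{-1/2})<\infty$ because $\nu+1\ge2$. Both terms therefore have mean zero. For $q<n-3$ they are uncorrelated, with variances

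$$\frac{\sigma^2+\gamma}{n}\qquad\text{and}\qquad \sigma^2E(s^{-1})\left((x-\mu_x)^2+\frac{\sigma_{xx}}n\right).$$

This proves part (i) and completes the proof of Theorem 1. □

**Remark** (the excluded case). Let $q=n-3\ge1$. Then $s\sim v\chi^2_2$, so $E(s^{-1})=\infty$, while $E(\|P\boldsymbol x\|^2)>0$. Hence $E(R)=\infty$ and $E|T_2|=\infty$. Changing the sign of $w_0$ shows that $T_0+T_1+T_2$ and $T_0-T_1+T_2$ have the same distribution. If $\hat\sigma_{yy|x}$ were integrable, their average $T_0+T_2$ would be integrable. So would $T_2$, which is a contradiction.
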